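# Reproducible Sparse Discriminant Analysis with Well-Conditioned Covariance: the Optimal Sample Size in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse discriminant methods recover the discriminative set only when all of its coefficients are large. Without that assumption, one can still ask that two independent studies sharing a random seed report the same short list of features and a nearly optimal classifier. We study this problem for two Gaussian classes with an $s$-sparse Bayes direction in dimension $p$, assuming that the covariance eigenvalues, class separation and class proportions are bounded above and below. We give a polynomial-time procedure for which, with probability $1-\rho$, both studies obtain the identical classifier, with at most $2s$ features and excess error at most $\varepsilon$. It needs a sample size of order $(s^2/\rho^2+s\log p)/\varepsilon$. For $s\ge3$, large $p/s$ and small $\varepsilon,\rho$, this is optimal among all procedures, up to replacing $\log p$ by $\log(p/s)$. In the same range, independence rules need order $s^3/(\rho^2\varepsilon)$ observations even when the features are independent.

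The main step is a randomized rounding of $\mathbb R^p$ to neighbouring integer points. It separates $x$ from $y$ with probability at most $6\|x-y\|_2+\eta$ and runs in time $p^{1+o(1)}\,\mathrm{polylog}(1/\eta)$. To our knowledge, earlier roundings with a dimension-free Euclidean guarantee take exponential time.

**Keywords:** Discriminant analysis, Feature selection, Lasso, Randomized rounding, Replicability, Spherical cubes.

## 1 Introduction

Let $G\in\{1,2\}$ be a class label with $\Pr(G=k)=\pi_k$, and let the $p$ predictors satisfy $\mathrm x\mid(G=k)\sim N(\mu_k,\Sigma)$. Write $\delta=\mu_2-\mu_1$. The Bayes rule is linear with direction $\Sigma^{-1}\delta$, and the support $A$ of this vector is called the discriminative set. We observe $n$ independent labelled points and suppose that $|A|\le s$.

Mai, Zou & Yuan (2012) estimated the Bayes direction by penalized least squares. They proved that the resulting Lasso-LDA selects $A$ consistently under three conditions: $s^2\log(ps)=o(n)$, an irrepresentable condition, and a lower bound on the smallest nonzero coefficient. Kolar & Liu (2015) sharpened the sample size requirement. For classification alone, the minimax excess error is of order $s\log p/n$ under bounded eigenvalues and separation (Cai & Zhang 2019).

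The lower bound on the coefficients is indispensable for recovering $A$, and there is little reason to expect it in gene expression data. Features close to the selection threshold enter the list in one study and leave it in the next. Published gene signatures for the same disease often have few genes in common (Ein-Dor, Zuk & Domany 2006). It is therefore natural to ask what remains of selection consistency when the coefficients are arbitrary. The attainable goal is that independent studies select the same list, and that this list supports a classifier close to the Bayes rule.

This goal is an instance of replicability, as defined by Impagliazzo et al. (2022). General replicable learners need a sample size quadratic in the log-cardinality of the model class (Bun et al. 2023; see also Larsen et al. 2026 and Zhang 2026). Here that suggests $(s\log p)^2$ observations and a search over all subsets.

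A more direct plan is to round an ordinary estimate in such a way that nearby estimates are rounded alike. If the coordinates are rounded separately, two points $x,y$ receive different values with probability of order $\|x-y\|_1$. The "spherical cube" rounding of Kindler et al. (2008) achieves order $\|x-y\|_2$, but takes exponential time. Hopkins et al. (2024) showed that optimal replicable mean estimation is statistically and computationally equivalent to the construction of such roundings. They left an efficient construction open, and obtained efficient algorithms with comparable sample size by relaxing the model.

In this paper we construct such a rounding in nearly linear time, allowing an additive error $\eta$ at a cost polylogarithmic in $1/\eta$. Applied to Lasso-LDA with a well-conditioned covariance matrix, it makes the entire classifier reproducible at sample size $(s^2/\rho^2+s\log p)/\varepsilon$. We also prove a lower bound that matches when $\log(p/s)$ is of order $\log p$. Thus the dimension contributes only additively, and for fixed $\rho$ reproducibility costs a constant factor whenever $s\le\log p$. No irrepresentable condition or minimum coefficient is needed. We do assume bounded eigenvalues, which Mai et al. did not.

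Section 2 defines reproducible selection and shows the limitation of independence rules. Section 3 describes the classifier and the rounding algorithm. Section 4 states the theory, and Section 5 discusses its scope. All proofs are in the Appendix.

## 2 Reproducible selection and independence rules

Fix $K\ge3$ and let $\Delta^2=\delta^T\Sigma^{-1}\delta$. Let $\mathcal P$ be the class of populations for which

$$|A|\le s,\qquad K^{-1}I\preceq\Sigma\preceq KI,\qquad K^{-1}\le\Delta\le K,\qquad \min(\pi_1,\pi_2)\ge K^{-1}.$$

The excess error of a classifier is its misclassification probability minus that of the Bayes rule. A procedure takes a training sample and a random seed, independent of the data. It returns a set $\hat S$ of features and a classifier that uses only those features.

**Definition 1.** Run a procedure on two independent samples of size $n$ with the same seed. It is *$(\varepsilon,\rho)$-reproducible* if, for every population in $\mathcal P$, the following hold together with probability at least $1-\rho$: the two runs return the same set, this set has at most $2s$ elements, and both classifiers have excess error at most $\varepsilon$.

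The seed can be published with the study protocol before any data are collected. The remark after Theorem 3 shows that it cannot be omitted.

Our lower bounds hold in the range

$$s\ge3,\qquad p\ge2^{18}s,\qquad 0<\varepsilon\le1/80,\qquad 0<\rho\le1/10. \tag{1}$$

Call a procedure an *independence rule* if its decision on feature $j$ depends only on the seed, the labels and the observations of feature $j$. Thresholding marginal $t$-statistics, as in Tibshirani et al. (2002) and Fan & Fan (2008), is an example when the thresholds are fixed or drawn from the seed.

**Proposition 1.** *Under (1), every $(\varepsilon,\rho)$-reproducible independence rule has $n\ge c\,s^3/(\rho^2\varepsilon)$, where $c>0$ is an absolute constant. This holds even if $\Sigma=I$ is known.*

Mai et al. showed that correlation can lead independence rules to the wrong features. Proposition 1 identifies a limitation that is present without correlation. Each of $s$ borderline features has its own chance of changing status between studies, and these chances add up. To avoid this loss, the borderline features must be decided jointly.

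## 3 Methodology

### 3.1 Rounded Lasso-LDA

Let $n_k$ and $\hat\mu_k$ be the class sizes and sample means, and put $\hat\delta=\hat\mu_2-\hat\mu_1$. Let $\hat\Sigma$ and $C^{(n)}$ be the within-class and marginal sample covariance matrices, both with divisor $n$. The Lasso-LDA direction of Mai et al. is

$$\hat\beta\in\arg\min_\beta\ \beta^TC^{(n)}\beta-2\hat\delta^T\beta+\lambda\|\beta\|_1. \tag{2}$$

For a grid width $\tau>0$, let $T(\beta)_j=\mathrm{sign}(\beta_j)(|\beta_j|-\tau)_+$. With the rounding map $R$ of Section 3.2, set

$$\hat b=\tau R\{T(\hat\beta)/\tau\},\qquad \hat S=\mathrm{supp}(\hat b). \tag{3}$$

Proposition 2 of Mai et al. shows that the best intercept for a direction $b$ with $\delta^Tb>0$ is

$$\iota(b)=-\frac{(\mu_1+\mu_2)^Tb}{2}+\frac{b^T\Sigma b}{\delta^Tb}\log\frac{\pi_2}{\pi_1}.$$

Let $\hat\iota(b)$ be its plug-in estimate, and set

$$\hat b_0=\tau\lfloor\hat\iota(\hat b)/\tau+V\rfloor. \tag{4}$$

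Here $V$ is uniform on $[0,1)$, is part of the seed, and is independent of $R$. *Rounded Lasso-LDA* predicts class 2 when $\mathrm x^T\hat b+\hat b_0>0$. If one of these quantities is undefined, it returns a constant classifier.

### 3.2 The rounding algorithm

Let $\chi(u)=\cos(\pi u/2)$ for $|u|\le1$, and $\chi(u)=0$ otherwise. For real $t$, the vector $e(t)=(\chi(t-k))_{k\in\mathbb Z}$ is nonnegative, has unit length and is supported on $\{\lfloor t\rfloor,\lceil t\rceil\}$. It moves along quarter circles at speed $\pi/2$, so

$$\|e(t)-e(t')\|_2\le(\pi/2)|t-t'|. \tag{5}$$

The squared entries of $e(x_1)\otimes\cdots\otimes e(x_p)$ form a distribution on the integer neighbours of $x$. In Hellinger distance, this distribution is Lipschitz in $x$ with a constant free of $p$. Sampling from it with shared randomness therefore gives a stable rounding. This principle comes from Raz (2008), Barak et al. (2008) and Kindler et al. (2008). Its drawback is that there can be $2^p$ candidates.

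We form the product along a binary tree and discard most candidates at each node. For this to work, a single thinning must expand Hellinger distances by a factor of only $1+O(1/\log p)$.

Given $p\ge2$ and $0<\eta\le1/2$, put $h=\lceil\log_2p\rceil$. Let $B$ be the smallest power of two with $\log B\ge4\sqrt h$, and set

$$\alpha=\frac{\eta^2}{2000p},\qquad M=\lceil288Bh^2\log(1/\alpha)\rceil,\qquad L=2BM.$$

For $t\in(0,1]$ and $u\in[0,1)$, define $\ell(t)=\max\{0,-\log_B(Mt^2)\}$ and

$$F(t,u)=t\sum_{k\ge0}\chi\{\ell(t)-k\}\,B^{k/2}\,1\{u<B^{-k}\},\qquad F(0,u)=0. \tag{6}$$

An entry $t\ge M^{-1/2}$ is left unchanged. A smaller entry is subsampled and scaled up, at a rate suited to its size. The passage from one rate to the next is spread over a factor $B$ in $t^2$, and this slow passage keeps the expansion small.

Arrange the coordinates as the leaves of a binary tree of depth at most $h$. Identify each node with the set $I$ of coordinates below it. The seed supplies independent uniform variables $U_{I,v}$ for $v\in\mathbb Z^I$, and independent standard exponential variables $E_v$ for $v\in\mathbb Z^p$. Each node computes a nonnegative unit vector $\psi_I$, indexed by $\mathbb Z^I$, with at most $L$ nonzero entries.

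1. **Leaves.** Set $\psi_{\{j\}}=e(x_j)$.
2. **Merge and thin.** If $I$ has children $I_1,I_2$, form $\psi=\psi_{I_1}\otimes\psi_{I_2}$ and $a_v=F(\psi_v,U_{I,v})$. Set $\psi_I=a/\|a\|_2$. If $a=0$ or $a$ has more than $L$ nonzero entries, instead let $\psi_I$ be the indicator of the lexicographically first point of $\mathrm{supp}(\psi)$.
3. **Draw.** Let $w_v$ be the squared entries of the root vector. Return as $R(x)$ the point $v$ with $w_v>0$ that minimizes $E_v/w_v$.

The Appendix shows how to run these steps with finite precision and a short seed.

Step 3 is a standard form of correlated sampling (Broder 1997; Kleinberg & Tardos 2002). Merging weighted lists along a tree is familiar from sequential Monte Carlo (Lindsten et al. 2017), and size-dependent thinning from priority sampling (Duffield, Lund & Thorup 2007). The new element is the nearly nonexpansive thinning (6).

## 4 Statistical Theory

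### 4.1 Notation and definitions

The marginal covariance of the predictors is $C=\Sigma+\pi_1\pi_2\delta\delta^T$. Let

$$\beta^*=C^{-1}\delta=\frac{\Sigma^{-1}\delta}{1+\pi_1\pi_2\Delta^2}.$$

This vector has the Bayes direction and support $A$. Let $\beta^\lambda$ minimize (2) with $(C^{(n)},\hat\delta)$ replaced by $(C,\delta)$. Define the *target classifier* by

$$b^\circ=\tau R\{T(\beta^\lambda)/\tau\},\qquad b_0^\circ=\tau\lfloor\iota(b^\circ)/\tau+V\rfloor.$$

It depends on the population, the tuning parameters and the seed, but not on the data. We write $a\lesssim b$ when $a/b$ is bounded by a constant depending only on $K$.

### 4.2 Main results

**Theorem 1** (Analysis of the rounding). *For $p\ge2$ and $0<\eta\le1/2$, the map $R:\mathbb R^p\to\mathbb Z^p$ can be implemented with the following properties.*

1. *For every seed and every $x$, $R(x)_j\in\{\lfloor x_j\rfloor,\lceil x_j\rceil\}$ for all $j$.*
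2. *For all $x,y\in\mathbb R^p$,*
$$\Pr\{R(x)\ne R(y)\}\le6\|x-y\|_2+\eta.$$
3. *The seed length and the running time, apart from input and output, are at most $p\exp\{O(\sqrt{\log p})\}\{\log(1/\eta)\}^{O(1)}$.*

Theorem 1 involves no statistical assumptions. In particular, it applies to the mean estimation problem of Hopkins et al. (2024).

**Corollary 1.** *Let $\bar x$ be the mean of $n$ independent observations from a distribution on $\mathbb R^p$ with mean $\mu$ and covariance at most $I$. Let $0<\rho<1$, $\tau=\varepsilon/\sqrt p$, $\eta=\rho/4$ and $n\ge576p^2/(\rho^2\varepsilon^2)$. With probability at least $1-\rho$, two independent studies with the same seed obtain the same value of $\tau R(\bar x/\tau)$, and it lies within Euclidean distance $\varepsilon$ of $\mu$.*

This attains in polynomial time the quadratic dependence on dimension that Hopkins et al. proved necessary. We now return to discriminant analysis.

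**Theorem 2** (Analysis of rounded Lasso-LDA). *There are positive constants $c_1,\dots,c_4$, depending only on $K$, such that the following holds. Let $p\ge2$, $s\ge1$, $0<\varepsilon<1$ and $0<\rho\le1/2$. Take*

$$\tau=c_1\sqrt{\varepsilon/s},\qquad\lambda=c_2\sqrt{\log(p/\rho)/n},\qquad\eta=\rho/8,$$

*and suppose that*

$$n\ge\frac{c_3}{\varepsilon}\Big(\frac{s^2}{\rho^2}+s\log p\Big). \tag{7}$$

*Then, for every population in $\mathcal P$:*

1. *$\Pr\{(\hat b,\hat b_0)=(b^\circ,b_0^\circ)\}\ge1-\rho/2$.*
2. *For every seed, the target classifier uses at most $2s$ features and has excess error at most $\varepsilon$.*
3. *For every seed,*
$$|\{j\notin A:b_j^\circ\ne0\}|+|\{j:|\beta_j^*|\ge3\tau,\ b_j^\circ=0\}|\le c_4\frac{s^2\log(p/\rho)}{n\varepsilon}.$$

*In particular, rounded Lasso-LDA is $(\varepsilon,\rho)$-reproducible, and with probability at least $1-\rho$ the two runs also have identical coefficients and intercept.*

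The computation consists of one lasso fit, one call to $R$ and the intercept formula, so it takes polynomial time. The next result places no restriction on computation.

**Theorem 3** (Lower bound). *Under (1), every $(\varepsilon,\rho)$-reproducible procedure has*

$$n\ge\frac c\varepsilon\Big\{\frac{s^2}{\rho^2}+s\log(p/s)\Big\},$$

*where $c>0$ is an absolute constant. This holds even if $\Sigma=I$ is known.*

The proof also shows that, under (1), a procedure with no shared seed fails the requirement of Definition 1 with probability at least $1/3$ at some population, whatever the sample size.

**Corollary 2** (Asymptotic threshold). *Fix $K$ and $\gamma_0>0$. Let $n\to\infty$ with $s\ge3$ and $p\ge\max(2^{18}s,s^{1+\gamma_0})$. There exist $(\varepsilon_n,\rho_n)$-reproducible procedures with $\varepsilon_n,\rho_n\to0$ if and only if*

$$s^2+s\log p=o(n).$$

*In that case rounded Lasso-LDA is such a procedure.*

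Suppose that the stronger condition $s^2\log p=o(n)$ of Mai et al. holds. Then $\varepsilon$ and $\rho$ can tend to zero slowly enough that the bound in Theorem 2(3) is below one. With probability tending to one, the reproduced list then contains only discriminative features, and it contains every feature with $|\beta_j^*|\ge3\tau$. It equals $A$ when no nonzero coefficient is smaller than this.

## 5 Discussion

For well-conditioned sparse discriminant models, the statistically optimal sample size for reproducible selection can be reached in polynomial time. Two facts are responsible. The lasso fluctuates around its population version by only $\sqrt{s/n}$, and this fluctuation can be removed by an efficient rounding that is stable in Euclidean distance. The second fact applies to any estimator that concentrates around a deterministic vector.

The results have limits. The tuning uses upper bounds on $s$ and $K$, the two studies must sample the same population, and we make no claim for ill-conditioned covariance matrices. The constants in Section 3.2 were chosen to simplify the proof and are too large for direct use. We have not studied the numerical performance of smaller choices.

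## Appendix: proofs

We begin with the populations used in both lower bounds. Assume (1), and put $r=\lfloor(s-1)/2\rfloor$ and $a^2=80\varepsilon/r$. Take an integer $q$ with $2^{18}\le q\le p/s$. Since $1+r(q+1)\le p$, we can set aside one feature and $r$ blocks of $q+1$ features each.

For $\omega\in[0,q]^r$, define $\theta(\omega)$ as follows. Its first coordinate is 1, its coordinate $j\in\{0,\dots,q\}$ in block $i$ is $a\chi(\omega_i-j)$, and all other coordinates are zero. Take $\Sigma=I$, $\pi_1=\pi_2=1/2$ and $\mu_2=-\mu_1=\theta(\omega)$. The vector $\theta$ has at most $2r+1\le s$ nonzero entries and $1\le\|\theta\|_2^2\le2$. Hence this population belongs to $\mathcal P$.

A set $S$ *misses* block $i$ if it contains no nonzero coordinate of $\theta$ in that block. It is *admissible* at $\omega$ if $|S|\le2s$ and some classifier using only $S$ has excess error at most $\varepsilon$.

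**Lemma 1.**

1. *The laws of the sample at $\omega$ and $\omega'$ are within total variation distance $a\sqrt n\|\omega-\omega'\|_2$. The same holds conditionally on the labels.*
2. *An admissible set has at most $8r$ elements and misses at most $r/4$ blocks.*
3. *If $\omega$ is uniform, any fixed set is admissible with probability at most $q^{-r/8}\le4^{-r}$.*

*Proof of Lemma 1.* The Kullback–Leibler divergence is $n\|\theta-\theta'\|_2^2/2$, with or without conditioning on the labels. Pinsker's inequality and (5) give part 1.

For part 2, note that $2s\le4r+4\le8r$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The smallest excess error attainable with $S$ is

$$\Phi(-\|\theta_S\|_2)-\Phi(-\|\theta\|_2)\ge\frac{\phi(\sqrt2)}{2\sqrt2}\|\theta_{S^c}\|_2^2\ge\frac{\|\theta_{S^c}\|_2^2}{20}.$$

Each missed block contributes $a^2$ to $\|\theta_{S^c}\|_2^2$, so at most $r/4$ blocks are missed.

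For part 3, let $|S|\le8r$, and call a block light if $S$ contains at most 16 of its features. At least $r/2$ blocks are light. For $S$ to be admissible, at least $r/4$ light blocks must not be missed. These events are independent, and each has probability at most $32/q$. A union bound gives $2^r(32/q)^{r/4}=(512/q)^{r/4}\le q^{-r/8}$. □

*Proof of Proposition 1.* We use Theorem 3, whose proof below does not rely on this proposition. Take $q=2^{18}$ and $\omega$ uniform. Let $\zeta$ consist of the seed and the labels of the first sample, and let $\hat S_i$ be the part of the first list in block $i$. Given $(\zeta,\omega)$, the $\hat S_i$ are independent, and the law of $\hat S_i$ depends on $\omega$ only through $\omega_i$. Put

$$m_i(t)=\max_W\Pr(\hat S_i=W\mid\zeta,\omega_i=t).$$

By Lemma 1, $m_i$ is $a\sqrt n$-Lipschitz. The second list $\hat S'$ is independent of the first given $(\zeta,\omega)$. Therefore

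$$\Pr(\hat S=\hat S'\mid\zeta)\le\prod_{i=1}^r\frac1q\int_0^qm_i(t)\,dt. \tag{8}$$

Call block $i$ *frozen* if $m_i>2/3$ throughout $[0,q]$. By continuity, a frozen block has the same maximizer $W_i$ for all $t$. If a block is not frozen, then $m_i\le5/6$ on an interval of length at least $\min\{1,(6a\sqrt n)^{-1}\}$. Theorem 3 bounds $a\sqrt n$ below by an absolute constant. The factor in (8) for such a block is thus at most $1-c/(a\sqrt n)$.

Call a block *bad* if $\hat S$ misses it or contains more than $2^{10}$ of its features. Whether or not $|W_i|>2^{10}$, a frozen block is bad with probability at least $\frac23(1-2^{11}/q)>0.66$ given $\zeta$. An admissible list has at most $r/4+8r/2^{10}<0.26r$ bad blocks. If at least $0.9r$ blocks are frozen, comparing the expected number of bad blocks with these bounds gives

$$\Pr(\hat S\text{ is inadmissible}\mid\zeta)\ge0.9\times0.66-0.26>1/3.$$

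Such values of $\zeta$ have probability at most $3\rho\le0.3$. For all other values, more than $0.1r$ blocks are not frozen. By (8),

$$\rho\ge\Pr(\hat S\ne\hat S')\ge0.7\big[1-\exp\{-0.1cr/(a\sqrt n)\}\big].$$

Since $\rho\le0.1$, this yields $n\ge c'r^2/(a^2\rho^2)=c'r^3/(80\rho^2\varepsilon)$. □

The next lemma is the key to Theorem 1. Let $\Theta(\psi)$ denote the result of the thinning and normalization in Step 2.

**Lemma 2.** *Let $\psi,\psi'$ be finitely supported nonnegative unit vectors, thinned with the same independent uniform variables $U_v$. Then*

$$E\|\Theta(\psi)-\Theta(\psi')\|_2^2\le e^{1/h}\|\psi-\psi'\|_2^2+8\alpha.$$

*Proof of Lemma 2.* Let $f_k(u)=B^{k/2}1\{u<B^{-k}\}$. These are unit vectors in $L^2[0,1)$ with $\langle f_k,f_{k+1}\rangle=B^{-1/2}$. The Gram matrix of two consecutive ones has largest eigenvalue $1+B^{-1/2}$.

For $t^2<1/M$, put $k=\lfloor\ell(t)\rfloor$ and $\vartheta=\pi\{\ell(t)-k\}/2$. Then

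$$F(t,\cdot)=t\cos\vartheta\,f_k+t\sin\vartheta\,f_{k+1}. \tag{9}$$

Where $\ell(t)$ is not an integer, $t\,d\vartheta/dt=-\pi/\log B$. The derivative of $(t\cos\vartheta,t\sin\vartheta)$ therefore has squared length $1+\pi^2/\log^2B$. For $t^2\ge1/M$, we have $F(t,\cdot)=t$.

The curve $t\mapsto F(t,\cdot)$ is continuous in $L^2$ on $[0,1]$ and piecewise smooth away from zero. Integrating its speed gives

$$E\{F(t,U)-F(t',U)\}^2\le(1+B^{-1/2})\Big(1+\frac{\pi^2}{\log^2B}\Big)(t-t')^2. \tag{10}$$

For all $t\in[0,1]$, the same formulas give

$$t^2\le EF(t,U)^2\le2t^2,\qquad\Pr\{F(t,U)\ne0\}\le BMt^2. \tag{11}$$

The last bound holds because, for $t>0$, the probability equals $B^{-\lfloor\ell(t)\rfloor}$. When $t^2<1/M$, (9) also gives $F(t,u)^2\le2t^2B^{\ell(t)+1}=2B/M$.

Let $a_v=F(\psi_v,U_v)$ and $\gamma=1/(6h)$. By (11), $E\|a\|_2^2\ge1$. Only the terms $a_v^2$ with $\psi_v^2<1/M$ are random, and over those terms $\sum Ea_v^4\le4B/M$. Independent nonnegative variables $X_v$ satisfy

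$$\Pr\Big\{\sum(X_v-EX_v)\le-\gamma\Big\}\le\exp\Big(-\frac{\gamma^2}{2\sum EX_v^2}\Big),$$

as follows from $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Hence

$$\Pr(\|a\|_2^2<1-\gamma)\le\exp\{-M/(288Bh^2)\}\le\alpha.$$

The support size of $a$ is a sum of independent indicators with mean at most $BM$. By Chernoff's bound, it exceeds $L$ with probability at most $e^{-BM/3}\le\alpha$. Both bounds also hold for $a'_v=F(\psi'_v,U_v)$.

Outside an event of probability $4\alpha$, we therefore have

$$\|\Theta(\psi)-\Theta(\psi')\|_2^2=\frac{\|a-a'\|_2^2-(\|a\|_2-\|a'\|_2)^2}{\|a\|_2\|a'\|_2}\le\frac{\|a-a'\|_2^2}{1-\gamma}.$$

On the exceptional event, the squared distance is at most 2. Now sum (10) over $v$ and use

$$B^{-1/2}\le e^{-2\sqrt h}\le\frac{0.14}h,\qquad\frac{\pi^2}{\log^2B}\le\frac{0.62}h,\qquad-\log(1-\gamma)\le\frac{0.2}h.$$

The product of the three expansion factors is at most $e^{1/h}$. □

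*Proof of Theorem 1.* Part 1 holds because thinning never enlarges a support.

Part 2. Let $\psi_I$ and $\psi'_I$ be the vectors computed from $x$ and $y$, and put $D_I=E\|\psi_I-\psi'_I\|_2^2$. Inner products multiply under tensor products, and $1-uv\le(1-u)+(1-v)$ for $u,v\in[0,1]$. Hence

$$\|\psi_{I_1}\otimes\psi_{I_2}-\psi'_{I_1}\otimes\psi'_{I_2}\|_2^2\le\|\psi_{I_1}-\psi'_{I_1}\|_2^2+\|\psi_{I_2}-\psi'_{I_2}\|_2^2.$$

The variables at node $I$ are independent of the vectors at its children. Lemma 2 and (5) therefore give

$$D_I\le e^{1/h}(D_{I_1}+D_{I_2})+12\alpha,\qquad D_{\{j\}}\le\frac{\pi^2}4(x_j-y_j)^2+4\alpha. \tag{12}$$

Each inequality includes a spare $4\alpha$, which is used below for finite precision. There are fewer than $2p$ nodes and the depth is at most $h$, so

$$D_{\rm root}\le\frac{e\pi^2}4\|x-y\|_2^2+24ep\alpha.$$

Let $w,w'$ be the two root distributions and $d$ their total variation distance. By the Cauchy–Schwarz inequality, $d\le\|\psi_{\rm root}-\psi'_{\rm root}\|_2$. Conditioning on $E_v$ shows that a point $v$ in both supports wins both draws with probability

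$$\Big\{\sum_u\max\Big(\frac{w_u}{w_v},\frac{w'_u}{w'_v}\Big)\Big\}^{-1}\ge\frac{\min(w_v,w'_v)}{\sum_u\max(w_u,w'_u)}.$$

Summing over $v$, the draws agree with probability at least $(1-d)/(1+d)\ge1-2d$. Thus

$$\Pr\{R(x)\ne R(y)\}\le2\sqrt{D_{\rm root}}\le\pi\sqrt e\,\|x-y\|_2+\eta/2, \tag{13}$$

and $\pi\sqrt e<6$.

Part 3. We first pass to finite precision. Store each $\psi_I$ through its squared entries, rounded to multiples of $2^{-m}$ that sum to one, without enlarging the support. Since $L$ is at most polynomial in $p/\eta$, a choice $m=O\{\log(p/\eta)\}$ moves the vector by at most $\alpha$. This accuracy is needed only at the leaves and outside the exceptional event of Lemma 2, where $\|a\|_2^2\ge5/6$. Squared distances between unit vectors then change by at most $4\alpha$, as allowed in (12).

With these weights, (6) involves only levels with $B^k\le B2^m$. So $O(m)$ bits of each uniform variable determine all its indicators exactly. In Step 3, each $\log(E_u/E_v)$ has density at most $1/4$, and there are at most $L^2$ pairs. Hence $O(m)$ random bits for each $E_v$ determine the winner, except with probability $\eta/4$ in each run. This uses the $\eta/2$ left over in (13).

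We next shorten the seed. Part 2 is trivial unless $\|x-y\|_2<1$. In that case, each coordinate takes at most three consecutive integer values across the two runs. We may therefore index the random variables by $v$ modulo 3, without identifying any two candidates.

Given the variables below node $I$, the two runs consult a fixed set of at most $2L^2$ variables at $I$. Their joint law is unchanged if the variables at each node are only $2L^2$-wise independent, with independent families for different nodes and for Step 3. Such a family is given by the values of a random polynomial of degree less than $2L^2$ over a binary field with $2^{O(|I|+m)}$ elements.

With fast multiplication, the work and seed length at node $I$ are at most $|I|(Lm)^{O(1)}$. Finally, $\sum_I|I|\le p(h+1)$ and $L\le\exp\{O(\sqrt{\log p})\}\log(1/\eta)$. □

*Proof of Corollary 1.* We have $E\|\bar x-\mu\|_2\le\sqrt{p/n}$. By Theorem 1, each study returns $\tau R(\mu/\tau)$ except with probability $6\sqrt{p/n}/\tau+\rho/4\le\rho/2$. This point is within $\tau\sqrt p=\varepsilon$ of $\mu$. □

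For Theorem 2, we show that the factor $\log p$ enters the bias of the lasso but not its fluctuation. Comparing the lasso with its noiseless version is an idea used in regression by van de Geer (2018).

Call a random error $Z$ *regular* if $\Pr(|Z|>t)\lesssim e^{-cnt^2}$ for $0<t\le1$, where $c>0$ depends only on $K$. An undefined statistic counts as an infinite error. A regular error satisfies $E\min(Z^2,1)\lesssim1/n$.

For deterministic $u,u'$ with norms $\lesssim1$, the errors

$$n_k/n-\pi_k,\qquad u^T(\hat\mu_k-\mu_k),\qquad u^T(\hat\Sigma-\Sigma)u'$$

are regular. This follows from Hoeffding's inequality and, conditionally on the labels, from Gaussian and Bernstein tail bounds; compare Lemma 1 of Mai et al. A function of a fixed number of regular errors is also regular, provided it vanishes at zero and has gradient $\lesssim1$ on a fixed neighbourhood of zero.

**Lemma 3.** *We have $\|\beta^\lambda-\beta^*\|_2\le K\lambda\sqrt s/2$. If $c_2$ and then $c_3$ are sufficiently large, there is an event $\mathcal E$, determined by the data, such that*

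$$\Pr(\mathcal E^c)\le\rho/8,\qquad E\big(\|\hat\beta-\beta^\lambda\|_2\,1_{\mathcal E}\big)\lesssim\sqrt{s/n}.$$

*Proof of Lemma 3.* The eigenvalues of $C$ lie in $[K^{-1},K+K^3]$. Put $g=\delta-C\beta^\lambda=C(\beta^*-\beta^\lambda)$. By optimality, $2g$ is a subgradient of $\lambda\|\cdot\|_1$ at $\beta^\lambda$. Hence

$$K^{-1}\|\beta^*-\beta^\lambda\|_2^2\le g^T(\beta^*-\beta^\lambda)\le\frac\lambda2(\|\beta^*\|_1-\|\beta^\lambda\|_1)\le\frac{\lambda\sqrt s}2\|\beta^*-\beta^\lambda\|_2.$$

This proves the first assertion and gives $\|g\|_2\lesssim\lambda\sqrt s$. The deterministic set $J=\{j:|g_j|>\lambda/4\}$ therefore has $|J|\lesssim s$. It contains the support of $\beta^\lambda$, on which $|g_j|=\lambda/2$.

Let $\xi=\hat\delta-C^{(n)}\beta^\lambda-g$. For large $c_3$ we have $\lambda\sqrt s\le1$, and hence $\|\beta^\lambda\|_2\lesssim1$. Since $C^{(n)}=\hat\Sigma+(n_1n_2/n^2)\hat\delta\hat\delta^T$, each $\xi_j$ is regular.

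We use Theorem 1 of Raskutti, Wainwright & Yu (2010). If $Z$ has $N$ independent $N(0,\Sigma)$ rows, then with probability at least $1-c'e^{-cN}$, for absolute constants $c,c'$,

$$\frac{\|Zu\|_2}{\sqrt N}\ge\frac14\|\Sigma^{1/2}u\|_2-9\sqrt{\frac{\max_j\Sigma_{jj}\,\log p}{N}}\,\|u\|_1\quad\text{for all }u. \tag{14}$$

Given labels with both classes present, $nC^{(n)}\succeq n\hat\Sigma=Z^TZ$ for such a matrix $Z$ with $N=n-2$. Let $\mathcal E$ be the event that both classes are present, (14) holds and $\|\xi\|_\infty\le\lambda/8$. A union bound gives $\Pr(\mathcal E^c)\le\rho/8$ for large $c_2$ and $c_3$.

Write $u=\hat\beta-\beta^\lambda$. Comparing the objective (2) at $\hat\beta$ and $\beta^\lambda$ gives

$$u^TC^{(n)}u+\sum_j\big\{\lambda(|\hat\beta_j|-|\beta_j^\lambda|)-2g_ju_j\big\}\le2\xi^Tu.$$

Every summand is nonnegative, and for $j\notin J$ it is at least $\lambda|u_j|/2$. On $\mathcal E$ it follows that

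$$u^TC^{(n)}u+\frac\lambda4\|u_{J^c}\|_1\le2\xi_J^Tu_J\le\frac\lambda4\|u_J\|_1. \tag{15}$$

Thus $\|u\|_1\le2\|u_J\|_1\lesssim\sqrt s\|u\|_2$. By (14) and (7), $u^TC^{(n)}u\gtrsim\|u\|_2^2$. The first inequality in (15) now gives $\|u\|_2\lesssim\|\xi_J\|_2$. Because $J$ is deterministic and $\lambda\le1$,

$$E(\|\xi_J\|_2^2\,1_{\mathcal E})\le\sum_{j\in J}E\min(\xi_j^2,1)\lesssim s/n.$$

The Cauchy–Schwarz inequality completes the proof. □

*Proof of Theorem 2.* We choose $c_1$ small, then $c_2$ as in Lemma 3, and finally $c_3$ large. Since $s\log(1/\rho)\le s^2/\rho^2$, condition (7) ensures $K\lambda\le\tau$.

Part 3. By Theorem 1(1), $b_j^\circ$ lies between 0 and $\beta_j^\lambda$, and $|b_j^\circ-\beta_j^\lambda|<2\tau$. Also $b_j^\circ=0$ whenever $|\beta_j^\lambda|\le\tau$. Every index counted in part 3 therefore has $|\beta_j^\lambda-\beta_j^*|>\tau$. By Lemma 3, there are at most $K^2s\lambda^2/(4\tau^2)$ such indices, which is the stated bound.

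Part 2. The last bound is at most $s/4$, so $b^\circ$ has at most $2s$ nonzero entries. Treating $A$ and $A^c$ separately gives

$$\|b^\circ-\beta^*\|_2\le2\tau\sqrt s+\|\beta^\lambda-\beta^*\|_2\le3c_1\sqrt\varepsilon.$$

For small $c_1$, the quantities $\|b^\circ\|_2$, $\delta^Tb^\circ$ and $\sigma=\|\Sigma^{1/2}b^\circ\|_2$ are thus bounded above and below by positive constants depending only on $K$.

With intercept $\iota(b^\circ)$, the error of the direction $b^\circ$ is $H(\delta^Tb^\circ/\sigma)$, where

$$H(D)=\inf_t\{\pi_1\Phi(-t)+\pi_2\Phi(t-D)\}.$$

The function $H$ is 1-Lipschitz, and $H(\Delta)$ is the Bayes error. Let $\vartheta$ be the angle between $\Sigma^{1/2}b^\circ$ and $\Sigma^{1/2}\beta^*$, which is acute. Then

$$\Delta-\delta^Tb^\circ/\sigma=\Delta(1-\cos\vartheta)\le\Delta\sin^2\vartheta\lesssim\|b^\circ-\beta^*\|_2^2.$$

As a function of the intercept, the error has zero derivative at $\iota(b^\circ)$ and second derivative bounded by $\sigma^{-2}$. Moving the intercept by at most $\tau$ adds $\lesssim\tau^2$. The total excess error is $\lesssim c_1^2\varepsilon$, and is at most $\varepsilon$ for small $c_1$.

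Part 1. The seed is independent of the data, and $T$ is 1-Lipschitz. Apply Theorem 1 conditionally on the data, and then Lemma 3:

$$\Pr(\hat b\ne b^\circ)\le\Pr(\mathcal E^c)+\eta+\frac6\tau E\big(\|\hat\beta-\beta^\lambda\|_2\,1_{\mathcal E}\big).$$

The last term is $\lesssim s/(c_1\sqrt{n\varepsilon})$, which is at most $\rho/8$ for large $c_3$. Thus $\Pr(\hat b\ne b^\circ)\le3\rho/8$.

Given the seed of $R$, the vector $b^\circ$ is deterministic, so $\hat\iota(b^\circ)-\iota(b^\circ)$ is regular. For real $t,t'$ we have $\Pr(\lfloor t+V\rfloor\ne\lfloor t'+V\rfloor)\le\min(1,|t-t'|)$. Consequently,

$$\Pr(\hat b=b^\circ,\ \hat b_0\ne b_0^\circ)\lesssim\frac1{\tau\sqrt n}.$$

This is also at most $\rho/8$ for large $c_3$, which proves part 1. A union bound over the two studies gives the final assertion. □

*Proof of Theorem 3.* For the first term we adapt the isoperimetric approach of Hopkins et al. (2024) to lists of features. Take $q=2^{18}$ and $\omega_i=q\Phi(z_i)$, where $z$ has the standard Gaussian law $\nu$ on $\mathbb R^r$. Fix a seed for which the failure probability in Definition 1, averaged over $z$, is at most $\rho$. Put

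$$Q_S=\{z:\ S\text{ is admissible at }z\text{ and }\Pr{}_z(\hat S=S)>2/3\}.$$

The success probability at $z$ is at most the sum of $\Pr_z(\hat S=S)^2$ over admissible $S$. It is therefore at most $2/3$ outside $\bigcup_SQ_S$. Hence $\sum_S\nu(Q_S)\ge1-3\rho$. Lemma 1 gives $\nu(Q_S)\le4^{-r}$ for each $S$.

If $z\in Q_S$ and $z'\in Q_{S'}$ with $S\ne S'$, the two sample laws are at total variation distance at least $1/3$. By Lemma 1, $\|z-z'\|_2\ge2u$, where $u=1/(6aq\sqrt n)$. The open $u$-neighbourhoods of the sets $Q_S$ are therefore disjoint.

This separation holds for every fixed seed, and no single $Q_S$ is all of $\mathbb R^r$. The sets $Q_S$ thus cannot cover the connected space $\mathbb R^r$, which proves the remark following the theorem.

The Gaussian isoperimetric inequality (Borell 1975) states that a set of measure $\Phi(-t)$ has a $u$-neighbourhood of measure at least $\Phi(-t+u)$. Define $t_0$ by $\Phi(-t_0)=4^{-r}$, so that $t_0\ge c\sqrt r$. Since $\Phi$ is log-concave, $\Phi(-t+u)/\Phi(-t)$ increases with $t$. Summing over the disjoint neighbourhoods gives

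$$\frac{\Phi(-t_0+u)}{\Phi(-t_0)}\le\frac1{1-3\rho}<2.$$

As $\Phi(-t_0)\le1/4$, this forces $u<t_0$. The inequality $\phi(t)/\Phi(-t)\ge t$ then shows that the left side is at least $\exp(ut_0/2)$. Hence $ut_0\le9\rho$, and

$$n\ge\frac{c'r}{a^2\rho^2}\ge\frac{c''s^2}{\rho^2\varepsilon}.$$

For the second term, take $q=\lfloor p/s\rfloor$ and $\omega$ uniform, with the seed random again. Comparing with the population in which all block coordinates vanish bounds the mutual information between $\omega$ and the sample by $nra^2/2=40n\varepsilon$. If $\hat S$ were independent of $\omega$, it would be admissible with probability at most $q^{-r/8}$. In fact it is admissible with probability at least $0.9$. Fano's inequality gives

$$0.9\,\frac r8\log q\le40n\varepsilon+\log2.$$

Since $(r/8)\log q\ge2\log2$, we obtain $n\ge c\,s\log(p/s)/\varepsilon$. Averaging the two lower bounds proves the theorem. □

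*Proof of Corollary 2.* If $t_n=(s^2+s\log p)/n\to0$, apply Theorem 2 with $\varepsilon_n=\rho_n=t_n^{1/4}$. The converse follows from Theorem 3, because $\log(p/s)\ge\gamma_0(1+\gamma_0)^{-1}\log p$. □

## References

Barak, B., Hardt, M., Haviv, I., Rao, A., Regev, O. & Steurer, D. (2008), 'Rounding parallel repetitions of unique games', *Proc. FOCS*.

Borell, C. (1975), 'The Brunn–Minkowski inequality in Gauss space', *Invent. Math.* **30**, 207–216.

Broder, A. (1997), 'On the resemblance and containment of documents', *Proc. Compression and Complexity of Sequences*.

Bun, M., Gaboardi, M., Hopkins, M., Impagliazzo, R., Lei, R., Pitassi, T., Sivakumar, S. & Sorrell, J. (2023), 'Stability is stable: connections between replicability, privacy, and adaptive generalization', *Proc. STOC*.

Cai, T. & Zhang, L. (2019), 'High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data', *J. R. Statist. Soc. B* **81**, 675–705.

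Duffield, N., Lund, C. & Thorup, M. (2007), 'Priority sampling for estimation of arbitrary subset sums', *J. ACM* **54**(6).

Ein-Dor, L., Zuk, O. & Domany, E. (2006), 'Thousands of samples are needed to generate a robust gene list for predicting outcome in cancer', *Proc. Nat. Acad. Sci.* **103**, 5923–5928.

Fan, J. & Fan, Y. (2008), 'High dimensional classification using features annealed independence rules', *Ann. Statist.* **36**, 2605–2637.

Hopkins, M., Impagliazzo, R., Kane, D., Liu, S. & Ye, C. (2024), 'Replicability in high dimensional statistics', *Proc. FOCS*; arXiv:2406.02628.

Impagliazzo, R., Lei, R., Pitassi, T. & Sorrell, J. (2022), 'Reproducibility in learning', *Proc. STOC*.

Kindler, G., O'Donnell, R., Rao, A. & Wigderson, A. (2008), 'Spherical cubes and rounding in high dimensions', *Proc. FOCS*.

Kleinberg, J. & Tardos, É. (2002), 'Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields', *J. ACM* **49**, 616–639.

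Kolar, M. & Liu, H. (2015), 'Optimal feature selection in high-dimensional discriminant analysis', *IEEE Trans. Inform. Theory* **61**, 1063–1083.

Larsen, K. G., Mathiasen, M. E., Pabbaraju, C. & Svendsen, C. (2026), 'The sample complexity of replicable realizable PAC learning', arXiv:2602.19552.

Lindsten, F., Johansen, A., Naesseth, C., Kirkpatrick, B., Schön, T., Aston, J. & Bouchard-Côté, A. (2017), 'Divide-and-conquer with sequential Monte Carlo', *J. Comput. Graph. Statist.* **26**, 445–458.

Mai, Q., Zou, H. & Yuan, M. (2012), 'A direct approach to sparse discriminant analysis in ultra-high dimensions', *Biometrika* **99**, 29–42. Statement numbers refer to the version of July 22, 2011.

Raskutti, G., Wainwright, M. & Yu, B. (2010), 'Restricted eigenvalue properties for correlated Gaussian designs', *J. Mach. Learn. Res.* **11**, 2241–2259.

Raz, R. (2008), 'A counterexample to strong parallel repetition', *Proc. FOCS*.

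Tibshirani, R., Hastie, T., Narasimhan, B. & Chu, G. (2002), 'Diagnosis of multiple cancer types by shrunken centroids of gene expression', *Proc. Nat. Acad. Sci.* **99**, 6567–6572.

van de Geer, S. (2018), 'On tight bounds for the Lasso', *J. Mach. Learn. Res.* **19**.

Zhang, G. (2026), 'Strictly replicable realizable learning: unknown marginals, finite-class interpolation, and the cost of shared randomness', arXiv:2610.26944.
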